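# The Trade-off Between Sample Size and Conservativeness for Scenario-Induced Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uncertainty set for robust optimization should cover future realizations, be small, and admit accurate low-dimensional approximations. Cheramin et al. (2021) build such sets along the principal directions of $N$ scenarios in $\mathbb R^m$, and ask for better directions and smaller sample sizes. We show how far both can be improved together, in the worst case over distributions. A learned set is compared with the true support by two geometric means: that of the sides of its smallest enclosing box, and that of its best approximation errors in dimensions $0,\dots,m-1$. Fix a violation level $\epsilon\le1/10$, a failure probability $\beta\le1/2$, and $\gamma\in(0,1)$. For large $m$ and $80(m+\ln(1/\beta))\le\epsilon N\le m^{2-\gamma}$, the best ratio achievable with coverage $1-\epsilon$ has order $m/\sqrt{\epsilon N}$ under both measures. The lower bound holds for every method and every shape of set, and uses highly elongated supports. The upper bound is attained by a bounding box whose construction uses exhaustive search. We also prove a $\sqrt{\ln m}$ lower bound on average side length for supports contained in a cube of constant side, valid up to $\epsilon N$ of order $m^2/\ln^4m$.

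*Key words:* robust optimization, uncertainty set, principal component analysis, sample complexity

## 1. Introduction

Robust optimization (RO) protects a decision against every parameter value in an uncertainty set (Bertsimas and Sim 2004, Ben-Tal et al. 2009). A set that is too small gives unreliable decisions, and one that is too large gives expensive ones. When the set is estimated from scenarios, the amount of data limits how well both dangers can be avoided.

One way to keep the set small is to align it with the data by principal component analysis (PCA), as in Ning and You (2018). Cheramin et al. (2021) take the bounding box of the scenarios along their principal directions. They bound the error caused by keeping only the leading directions, and they state that

$$N^*(m)=\Big\lceil \frac1\epsilon\,\frac{e}{e-1}\Big(2m-1+\ln\frac1\beta\Big)\Big\rceil \tag{1}$$

scenarios give coverage $1-\epsilon$ with confidence $1-\beta$. This number comes from Margellos et al. (2014), where the axes are fixed before sampling. For data-dependent axes we use it only as a yardstick. Cheramin et al. close by proposing other learning techniques, better directions, and smaller sample sizes as future work.

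Several lines of research bear on these proposals. Hong et al. (2021) obtain coverage by learning a shape and calibrating it on separate data. Chen et al. (2026) learn polyhedral conformal sets, and Chumpitaz-Flores et al. (2026) select directions for affine RO. Dimitrov et al. (2009) show that PCA boxes of a given point set can be far from optimal. Scott and Nowak (2006) learn small sets through uniform convergence. Gao et al. (2025a,b) compete with the best ball or well-conditioned ellipsoid using order $m^2$ samples, and prove computational hardness results. Cohen et al. (2018) build low-dimensional approximations from random samples of smooth parametric families. To our knowledge, none of this work gives a statistical lower bound, valid for all methods, on the cost of learning the directions.

Our contributions, with $\tau=m/\sqrt{\epsilon N}$, are the following.

1. For $\epsilon\le1/10$, $\epsilon N\ge m$, and $\tau$ above a constant, every method with coverage $1-\epsilon$ loses a factor of order $\tau\ln\tau/\ln m$ on some distribution. The loss applies both to the sides of an enclosing box and to the errors of dimension reduction, each taken as a geometric mean. At the sample size (1), with $\epsilon$ and $\beta$ fixed, it is $\Omega(\sqrt m)$.

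2. A smaller loss remains for supports contained in a cube of constant side. For $\epsilon\le1/10$ and $\epsilon N\le cm^2/\ln^4m$, every method can be forced to an average side of order $\sqrt{\ln m}$.

3. For $\epsilon N\ge80(m+\ln(1/\beta))$, a suitably oriented bounding box attains the ratio $O(\tau+\sqrt{\ln N})$. For fixed $\epsilon$ and $\beta$, this matches the first bound up to a constant whenever $\epsilon N$ is polynomially smaller than $m^2$.

Section 2 defines the two measures of conservativeness. Section 3 formulates the learning problem and evaluates PCA. Section 4 proves the lower bounds, Section 5 proves the upper bound, and Section 6 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$, $x(i)$ for the $i$th coordinate of $x$, and $e_i$ for the $i$th unit vector. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The scenarios $s_1,\dots,s_N\in\mathbb R^m$, with $m\ge2$, are independent with compactly supported law $P$, and they form the set $\mathcal S$. Throughout, $\epsilon,\beta\in(0,1)$ and $\tau=m/\sqrt{\epsilon N}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

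## 2. Measures of Conservativeness

A *box* is a set

$$\mathcal B=\Big\{u_0+\sum_{i=1}^m\alpha_ir_id_i:\ |\alpha_i|\le1\Big\}$$

with orthonormal directions $d_i$ and half-sides $r_i\ge0$. For a nonempty bounded set $\mathcal U$, define

$$\operatorname{size}(\mathcal U)=\inf_{\mathcal B\supseteq\mathcal U}\Big(\prod_{i=1}^m r_i\Big)^{1/m}.$$

For a box, this is half the $m$th root of its volume.

The second measure concerns dimension reduction. With $F$ ranging over affine subspaces of dimension $k$, define

$$\operatorname{gap}_k(\mathcal U)=\inf_F\sup_{u\in\mathcal U}\operatorname{dist}(u,F),\qquad \operatorname{gap}(\mathcal U)=\Big(\prod_{k=0}^{m-1}\operatorname{gap}_k(\mathcal U)\Big)^{1/m}.$$

The numbers $\operatorname{gap}_k$ are the affine Kolmogorov widths, and they have a direct meaning in RO. If $f$ is 1-Lipschitz in $u$, projecting $\mathcal U$ onto $F$ changes the value of $\min_x\sup_{u\in\mathcal U}f(x,u)$ by at most $\sup_{u\in\mathcal U}\operatorname{dist}(u,F)$. The choice $f=\operatorname{dist}(\cdot,F)$ shows that no surrogate inside $F$ can guarantee less.

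For a box,

$$\operatorname{gap}_k(\mathcal B)\le\Big(\sum_{i>k}r_i^2\Big)^{1/2}. \tag{2}$$

The right side is the bound in Theorem 1 of Cheramin et al. (2021) for $k$ retained directions, maximized over slopes of unit norm.

Both measures are monotone under inclusion, and they are related as follows.

**Lemma 1.** *Every nonempty bounded set satisfies $\operatorname{size}(\mathcal U)\le\operatorname{gap}(\mathcal U)$.*

*Proof.* Take any affine subspaces $F_k$ of dimension $k$. For $k=m-1,\dots,0$, choose a unit vector $d_{k+1}$ orthogonal to the direction space of $F_k$ and to $d_{k+2},\dots,d_m$. This imposes only $m-1$ linear conditions. Then $\mathcal U$ lies in a box with these directions and $r_{k+1}=\sup_{u\in\mathcal U}\operatorname{dist}(u,F_k)$. Take the infimum over the $F_k$. ∎

## 3. Scenario-Induced Uncertainty Sets

### 3.1. The Best Achievable Ratio

A *rule* maps the scenarios and an independent random seed to a nonempty bounded Borel set $\hat{\mathcal U}$. We place no restriction on its running time or on the shape of its output.

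For $\phi\in\{\operatorname{size},\operatorname{gap}\}$, let $\rho_\phi=\rho_\phi(m,N,\epsilon,\beta)$ be the infimum of all $\rho$ for which some rule has the following guarantee. For every $P$, with probability at least $1-\beta$,

$$P(\hat{\mathcal U})\ge1-\epsilon\qquad\text{and}\qquad\phi(\hat{\mathcal U})\le\rho\,\phi(\operatorname{supp}P).$$

The comparison favors the rule, since the benchmark covers all of $P$ while the rule may miss mass $\epsilon$.

### 3.2. PCA-based Uncertainty Sets

Let $\bar s$ be the sample mean, and let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Sigma=\sum_j(s_j-\bar s)(s_j-\bar s)^\top$. Let $\mathcal B_{\rm pca}$ be the box with center $\bar s$, the principal directions, and half-sides $\sqrt{\lambda_i}$. It contains the set of Cheramin et al., because $(d_i^\top(s_j-\bar s))^2\le\lambda_i$.

The following baseline collects standard facts. Its coverage statement is a form of the empirical Chebyshev inequality of Stellato et al. (2017).

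**Proposition 1.** *For both measures, $\phi(\mathcal B_{\rm pca})\le\sqrt N\,\phi(\mathcal S)$. If $N\ge2(m+1)/(\epsilon\beta)$, then $P(\mathcal B_{\rm pca})\ge1-\epsilon$ with probability at least $1-\beta$.*

*Proof.* If a box with half-sides $r_i$ contains $\mathcal S$, Hadamard's inequality in its basis gives $\det\Sigma\le\prod_iNr_i^2$. Also,

$$\sum_{i>k}\lambda_i=\min_{\dim F=k}\sum_j\operatorname{dist}(s_j,F)^2\le N\operatorname{gap}_k(\mathcal S)^2.$$

Together with (2), this proves the first statement.

Draw a further scenario $s_{N+1}$. Let $H$ be the orthogonal projector onto the column space of the matrix with rows $(1,s_j^\top)$, $j\le N+1$, and put $h=H_{N+1,N+1}$. By symmetry, $\mathbb Eh\le(m+1)/(N+1)$.

If $h\le1/2$, the coefficients $a_j=H_{N+1,j}/(1-h)$, $j\le N$, satisfy

$$s_{N+1}-\bar s=\sum_ja_j(s_j-\bar s),\qquad\sum_ja_j^2=\frac h{1-h}\le1.$$

Cauchy–Schwarz then gives $s_{N+1}\in\mathcal B_{\rm pca}$. The expected uncovered mass is therefore at most $2(m+1)/(N+1)$, and Markov's inequality finishes the proof. ∎

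## 4. Lower Bounds on Conservativeness

### 4.1. Preliminary Results

We need four lemmas. The first adapts the unseen-point argument of Ehrenfeucht et al. (1989).

**Lemma 2.** *Let $\epsilon\le1/10$ and $M\ge80\epsilon N$. Draw $a_1,\dots,a_M$ independently from finitely supported laws $\nu_1,\dots,\nu_M$. Let $P$ put mass $10\epsilon/M$ on each $a_v$ and the remaining mass at the origin. Apply any rule to $N$ scenarios from $P$, and set*

$$T=\{v\in[M]:\nu_v(\hat{\mathcal U})>1/2\}.$$

*With probability at least $1-2e^{-M/200}$ over all the randomness, either $P(\hat{\mathcal U})<1-\epsilon$ or $|T|\ge M/2$.*

*Proof.* Generate the scenarios by drawing labels in $\{0,\dots,M\}$ independently of the $a_v$, with label $0$ standing for the origin. The number of nonzero labels is binomial with mean at most $M/8$. By Chernoff's bound, it exceeds $M/4$ with probability at most $e^{-M/24}$.

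Condition on the labels, the observed vectors, and the seed. This fixes $\hat{\mathcal U}$ and $T$, while the unobserved $a_v$ remain independent with laws $\nu_v$.

Suppose at most $M/4$ indices are observed and $|T|<M/2$. Then at least $M/4$ unobserved vectors each fall outside $\hat{\mathcal U}$ with probability at least $1/2$. By Hoeffding's inequality, more than $M/10$ of them do so, except with probability at most $e^{-M/200}$. Their total mass then exceeds $\epsilon$. ∎

A rule may discard some scenarios in order to shorten some sides. The next lemma limits what this can gain.

**Lemma 3.** *For every $n$ there is a nonnegative $n\times n$ matrix $H$, with all row and column sums at most $2$, such that every set $T$ of at least $n/2$ rows satisfies*

$$\prod_{i=1}^n\min\Big\{1,\max_{v\in T}H_{vi}\Big\}\ge2^{-6n}.$$

*Proof.* Take independent uniform permutations $\pi_0,\dots,\pi_{6n-1}$ of $[n]$, and put $H_{vi}=\sum_j2^{-j}\mathbf 1\{\pi_j(v)=i\}$. Given $T$, let $g_i$ be the least $j$ with $i\in\pi_j(T)$, or $6n$ if there is none. It suffices to have $\sum_ig_i<6n$ for every $T$.

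If this fails for $T$, there are integers $0\le g_i'\le g_i$ with sum $6n$, and each $\pi_j(T)$ avoids $\{i:g_i'>j\}$. A uniform subset of size $|T|\ge n/2$ avoids a given set of size $b$ with probability at most $2^{-b}$. For fixed $T$ and $g'$, the event therefore has probability at most $2^{-6n}$.

There are at most $2^n\binom{7n}{n}\le(14e)^n$ pairs $(T,g')$. Since $14e<64$, suitable permutations exist. ∎

The third lemma is the Reed–Solomon–Hadamard construction; see Alon et al. (1992). The use of such nearly orthogonal systems to bound widths goes back at least to Höllig (1979).

**Lemma 4.** *If $q\ge2$ is a power of two, $\ell\ge1$ is an integer, and $n\le q^\ell$, then there are $n$ vectors in $\{\pm1\}^{q^2}$ whose pairwise inner products lie in $[0,q\ell]$.*

*Proof.* Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. To a polynomial $f$ of degree less than $\ell$, assign the vector $(\chi(bf(a)))_{a,b\in\mathbb F_q}$. The vectors of distinct polynomials $f$ and $f'$ have inner product $q\,|\{a:f(a)=f'(a)\}|\le q\ell$. ∎

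The last lemma shows that rotating a box helps little when the coordinate scales decay geometrically.

**Lemma 5.** *Let $t>0$, $\sigma_j=t4^{-j}$, and $\theta_j\in(0,1]$. Suppose that, for each $j\in[m]$, the bounded set $\mathcal U$ contains two points whose difference is parallel to $e_j$ and has length at least $2\theta_j\sigma_j$. Then*

$$\operatorname{size}(\mathcal U)\ge e^{-2}\Big(\prod_j\theta_j^2\sigma_j\Big)^{1/m}.$$

*Proof.* Let $d$ be a direction of an enclosing box, with half-side $r$. Then $\theta_j\sigma_j|d(j)|\le r$ for all $j$, so $r>0$. Whenever $\theta_j^2\sigma_j>r$, we have $\sigma_j>r$ and $d(j)^2\le r/\sigma_j$. Hence

$$\sum_jd(j)^2\ln\frac{\theta_j^2\sigma_j}{r}\le\sum_{j:\sigma_j>r}\frac r{\sigma_j}\ln\frac{\sigma_j}r\le\sum_{j:\sigma_j>r}\sqrt{\frac r{\sigma_j}}\le2.$$

Summing over the $m$ orthonormal directions gives $\sum_j\ln(\theta_j^2\sigma_j)-\sum_i\ln r_i\le2m$. ∎

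### 4.2. General Distributions

In the construction below, each scenario has a fixed signature in larger-scale coordinates and spikes with random signs in smaller-scale coordinates. Someone who knows all the signs can tilt each direction so that the signatures cancel the spikes. A rule cannot predict the signs of unseen scenarios, so it must leave room for both.

**Theorem 1.** *Let $\epsilon\le1/10$, $\epsilon N\ge m$, and $\tau\ge104$. For every rule there is a finitely supported $P$ such that, with probability at least $1-2e^{-2m/5}$, either $P(\hat{\mathcal U})<1-\epsilon$ or*

$$\operatorname{size}(\hat{\mathcal U})>c\,\tau\,\frac{\ln\tau}{\ln m}\,\operatorname{gap}(\operatorname{supp}P).$$

*In particular, for $\beta\le1/2$, both $\rho_{\rm size}$ and $\rho_{\rm gap}$ are at least $c\tau\ln\tau/\ln m$.*

*Proof.* The last statement follows from the first by Lemma 1. We prove the first in three steps.

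*Step 1: The distribution.* Let $p$ be the least integer with $M:=4^p/2\ge80\epsilon N$, and set

$$Q=\frac m{2^p},\qquad t=\frac{Q\ln Q}{2\ln m}.$$

Since $M<320\epsilon N$, we have $Q\ge\tau/26\ge4$. Hence $t\ge c\tau\ln\tau/\ln m$.

For each power of two $n\le m$, including $n=1$, put

$$\mathcal I_n=\{n,\dots,2n-1\}\cap[m],\qquad t_n=t(n/m)^2,\qquad q_n=n/2^p.$$

Since $n$ divides $M$, we can partition $[M]$ into $M/n$ classes of size $n$. For each class $\mathcal C$, let $(h_{vi})_{v\in\mathcal C,\,i\in\mathcal I_n}$ be $t_n$ times the first $|\mathcal I_n|$ columns of the matrix in Lemma 3. Then

$$\sum_{v\in\mathcal C}h_{vi}\le2t_n\quad(i\in\mathcal I_n),\qquad\sum_{i\in\mathcal I_n}h_{vi}\le2t_n\quad(v\in[M]). \tag{3}$$

Call $n$ *active* if $q_n\ge2$. Otherwise $q_n\le1$, and so $t_n\le t/Q^2\le1$.

For active $n$, let $\ell_n=\lceil\ln m/\ln q_n\rceil\le2\ln m/\ln q_n$. Because $2\le q_n\le Q$ and $Q\ge4$, we have $(\ln Q)/Q\le(\ln q_n)/q_n$. Thus

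$$t_n=\frac{q_n^2\ln Q}{2Q\ln m}\le\frac{q_n\ln q_n}{2\ln m}\le\frac{q_n}{\ell_n}. \tag{4}$$

For active $n$, split the $n/2$ coordinates of $\mathcal I_{n/2}$ into $M/n$ blocks of size $n^2/(2M)=q_n^2$, one block for each class. Assign to the members $v$ of a class the $n$ vectors of Lemma 4 with parameters $q_n,\ell_n$. Place these vectors in the block of the class and extend them by zero, obtaining $z_v^{(n)}\in\mathbb R^m$. The *signature* $z_v=\sum_{n\text{ active}}z_v^{(n)}$ has entries in $\{0,\pm1\}$.

With independent uniform signs $\xi_{vi}$, define

$$y_v(i)=\xi_{vi}h_{vi},\qquad x_v=z_v+y_v,\qquad a_v=Dx_v,\qquad D=\operatorname{diag}(4^{-1},\dots,4^{-m}).$$

Form $P$ from the independent vectors $a_v$ as in Lemma 2, and write $\Lambda=(\det D)^{1/m}$.

*Step 2: The support is small for every choice of signs.* For $i\in\mathcal I_n$, set

$$w_i=q_n^{-2}\sum_{v\in[M]}y_v(i)\,z_v^{(n)}$$

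if $n$ is active, and $w_i=0$ otherwise.

Suppose $n$ is active. Then $w_i$ is supported on $\mathcal I_{n/2}$, and (3) and (4) give $\|w_i\|_\infty\le2t_n/q_n^2\le2/q_n\le1$. Different classes have disjoint blocks, so for every $v$,

$$|w_i^\top z_v-y_v(i)|\le\frac{2t_n\,q_n\ell_n}{q_n^2}\le2,\qquad|w_i^\top y_v|\le\frac2{q_n}\cdot2t_{n/2}=\frac{t_n}{q_n}\le1.$$

It follows that

$$|x_v(i)-w_i^\top x_v|\le4. \tag{5}$$

If $n$ is inactive, (5) holds because $|x_v(i)|\le1+2t_n\le3$.

The matrix $W$ with rows $w_i^\top$ is strictly lower triangular, with entries in $[-1,1]$. Put $R=D(I-W)D^{-1}$. The absolute row and column sums of $R-I$ are at most $1/3$, so $\|R^{-1}\|\le3/2$. By (5), $|(Ra_v)(i)|\le4\cdot4^{-i}$.

Apply Gram–Schmidt to the rows of $R$, from last to first. This gives orthonormal vectors $d_i=R^\top b_i$, where $b_i$ is supported on $\{i,\dots,m\}$ and $\|b_i\|\le3/2$. Therefore

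$$|d_i^\top a_v|\le6\Big(\sum_{j\ge i}16^{-j}\Big)^{1/2}\le7\cdot4^{-i}.$$

The support thus lies in a box with half-sides $7\cdot4^{-i}$, and (2) gives

$$\operatorname{gap}(\operatorname{supp}P)\le8\Lambda. \tag{6}$$

*Step 3: The learned set is large.* Suppose the set $T$ of Lemma 2 has $|T|\ge M/2$. For $v\in T$, more than half of the sign vectors $(\xi_{vi})_{i\in[m]}$ produce a point of $\hat{\mathcal U}$. For each $i$, two of these sign vectors differ only in coordinate $i$. So $\hat{\mathcal U}$ contains two points with difference $2\cdot4^{-i}h_{vi}e_i$.

For each $n$, some class has at least $n/2$ members in $T$. Lemma 3 then gives numbers $\theta_i'\in(0,1]$ with

$$\max_{v\in T}h_{vi}\ge t_n\theta_i'\quad(i\in\mathcal I_n),\qquad\prod_{i\in\mathcal I_n}\theta_i'\ge2^{-6n}.$$

Hence Lemma 5 applies with $\theta_i=(n/m)^2\theta_i'$ for $i\in\mathcal I_n$. The values of $n$ sum to at most $2m$, and $n>i/2$ on $\mathcal I_n$, so

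$$\prod_i\theta_i\ge2^{-12m}\prod_{i=1}^m\Big(\frac i{2m}\Big)^2\ge2^{-12m}(2e)^{-2m}.$$

Therefore $\operatorname{size}(\hat{\mathcal U})\ge ct\Lambda$.

By (6) and Lemma 2, the stated alternative holds with probability at least $1-2e^{-M/200}\ge1-2e^{-2m/5}$, averaged over the signs. Some fixed choice of signs does at least as well. ∎

**Remark 1.** Fix $\epsilon\le1/10$ and $\beta\le1/2$. At the sample size (1), or any constant multiple of it, both ratios are $\Omega(\sqrt m)$. At a suitable constant multiple, Proposition 1 gives $O(\sqrt m)$. With linearly many scenarios, the principal directions are therefore optimal in the worst case up to a constant, when used with the sides of $\mathcal B_{\rm pca}$. In particular, for large $m$, the minimum-volume box around $N^*(m)$ scenarios cannot satisfy the coverage guarantee.

### 4.3. Distributions Supported in a Cube

The scales in Theorem 1 decay geometrically. We next show that orientation remains costly to learn when the support lies in a cube. Here we measure the average half-side. Up to a factor depending only on $m$, it equals the expected robust premium $\max_{u\in\mathcal B}y^\top(u-u_0)$ for a standard Gaussian cost vector $y$.

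We use the following minoration of Talagrand (1993). If $b_1,\dots,b_n$ have pairwise Euclidean distances at least $\alpha$ and satisfy $\|b_j\|_\infty\le\eta$, then a uniform sign vector $z$ satisfies

$$\mathbb E\max_jb_j^\top z\ge c\min\{\alpha\sqrt{\ln n},\ \alpha^2/\eta\}. \tag{7}$$

**Theorem 2.** *Let $m$ be sufficiently large, $\epsilon\le1/10$, and $\epsilon N\le cm^2/\ln^4m$. For every rule there is a finitely supported $P$, contained in a rotated cube of half-side $8$, with the following property. With probability at least $0.9$, either $P(\hat{\mathcal U})<1-\epsilon$ or every box containing $\hat{\mathcal U}$ has $\frac1m\sum_ir_i\ge c\sqrt{\ln m}$.*

*Proof.* Let $t=\ln m$ and $M=m\lfloor c_1m/t^4\rfloor$, where $c_1$ is a small constant fixed below. For $c$ small enough, $M\ge80\epsilon N$. Let $i_v$, $v\in[M]$, take each value in $[m]$ equally often. Apply Lemma 2 to

$$a_v=z_v+\xi_vte_{i_v},$$

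where the $z_v\in\{\pm1\}^m$ and $\xi_v\in\{\pm1\}$ are independent and uniform.

*Step 1: The support lies in a cube with probability $1-o(1)$.* Define the skew-symmetric matrices

$$R_v=\frac{t\xi_v}m\big(z_ve_{i_v}^\top-e_{i_v}z_v^\top\big),\qquad G=\sum_vR_v,\qquad G_v=G-R_v.$$

The matrix $\sum_v\xi_vz_ve_{i_v}^\top$ has independent entries, each a sum of $M/m$ independent signs. Its norm is thus at most $C\sqrt M$ with probability $1-o(1)$ (Vershynin 2018, Theorem 4.4.5). For small $c_1$ this gives $\|G\|\le1/t$. Since $\|R_v\|\le t/\sqrt m$, it also gives $\|e^{G_v}-I\|\le\|G_v\|\le2/t$.

The matrix $e^G$ is orthogonal, and

$$e^Ga_v=(I+R_v)a_v+(e^{G_v}-I)z_v+\xi_vt(e^{G_v}-I)e_{i_v}+(e^G-e^{G_v}-R_v)a_v.$$

We bound the sup norm of each term.

- Direct multiplication gives $(I+R_v)a_v=z_v+O(t^2/m)$ in each coordinate. The first term is at most $2$.
- The matrix $G_v$ is independent of $z_v$. Given any $G_v$ of norm at most $2/t$, Hoeffding's inequality shows that a coordinate of the second term exceeds $1$ in absolute value with probability at most $2e^{-t^2/8}$. There are at most $m^3$ coordinates over all $v$, so all are at most $1$ with probability $1-o(1)$.
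- The third term is at most $2$.
- The identity $e^G-e^{G_v}=\int_0^1e^{\alpha G}R_ve^{(1-\alpha)G_v}\,d\alpha$ gives $\|e^G-e^{G_v}-R_v\|\le\|R_v\|(\|G\|+\|G_v\|)/2\le3/(2\sqrt m)$. Since $\|a_v\|\le2\sqrt m$, the fourth term is at most $3$.

Thus $\|e^Ga_v\|_\infty\le8$ for all $v$.

*Step 2: The learned set is wide.* Suppose $|T|\ge M/2$. Then $\mathcal I=\{i_v:v\in T\}$ has at least $m/2$ elements.

Take a box containing $\hat{\mathcal U}$, and let $r$ be four times its average half-side. Call a direction *narrow* if its half-side is at most $r$. At least $3m/4$ directions are narrow. For a direction $d$, let $\tilde d$ be the vector obtained by setting its coordinates outside $\mathcal I$ to zero.

For each $v\in T$, two points of $\hat{\mathcal U}$ differ only in the sign $\xi_v$. Hence every narrow $d$ satisfies $\|\tilde d\|_\infty\le r/t$.

Now fix one $v\in T$. We can fix $\xi_v$ and the coordinates of $z_v$ outside $\mathcal I$ so that the remaining signs produce a point of $\hat{\mathcal U}$ with probability above $1/2$. For independent uniform sign vectors $z,z'$, the function

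$$f(z,z')=\max_{d\text{ narrow}}|\tilde d^\top(z-z')|$$

is therefore at most $2r$ with probability above $1/4$. It is convex and $\sqrt2$-Lipschitz, so its variance is at most $8$ by the convex Poincaré inequality (Boucheron et al. 2013). Chebyshev's and Jensen's inequalities give

$$\mathbb E\max_{d\text{ narrow}}\tilde d^\top z\le\mathbb Ef\le2r+6.$$

On the other hand, $\sum_{d\text{ narrow}}\|\tilde d\|^2\ge|\mathcal I|-m/4\ge m/4$. So at least $m/8$ narrow directions have $\|\tilde d\|^2\ge1/8$. For such a $d$, any direction $d'$ with $\|\tilde d-\tilde d'\|<1/6$ satisfies $\tilde d^\top d'\ge\|\tilde d\|^2/2$. By Parseval's identity there are at most $32$ such $d'$.

A greedy selection thus yields at least $m/256$ narrow directions whose vectors $\tilde d$ are $1/6$-separated. By (7),

$$2r+6\ge c\min\{\sqrt{\ln m},\ t/r\},$$

so $r\ge c\sqrt{\ln m}$ for large $m$.

The event of Step 1 and the alternative of Lemma 2 hold together with probability $1-o(1)$. Fixing a suitable realization of the $a_v$ completes the proof. ∎

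**Remark 2.** A uniform unit vector $d\in\mathbb R^n$ satisfies

$$\Pr\{(d^\top x)^2>L\|x\|^2/n\}\le2e^{-L/2} \tag{8}$$

(Ball 1997). For a support in a cube of half-side $8$, the bounding box in a uniformly random basis therefore has half-sides at most $8\sqrt{2\ln(2mN/\beta)}$, with probability at least $1-\beta$. Its axes are independent of the data, so (1) does give it coverage. For fixed $\epsilon\le1/10$ and small fixed $\beta$, Theorem 2 shows that even $cm^2/(\epsilon\ln^4m)$ scenarios cannot beat this random orientation by more than a constant in the worst case.

## 5. Matching Probabilistic Guarantees

We now construct a set that matches Theorem 1. Like the set of Cheramin et al., it is the bounding box of the scenarios in a data-dependent orthonormal basis. The difference is that PCA is applied separately at each scale, to a small selection of scenarios.

**Theorem 3.** *Let $\epsilon N\ge80(m+\ln(1/\beta))$. There is a rule that returns a box $\hat{\mathcal B}\supseteq\mathcal S$ such that, for every $P$, with probability at least $1-\beta$,*

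$$P(\hat{\mathcal B})\ge1-\epsilon\qquad\text{and}\qquad\phi(\hat{\mathcal B})\le C\big(\tau+\sqrt{\ln N}\big)\,\phi(\mathcal S)\quad\text{for }\phi\in\{\operatorname{size},\operatorname{gap}\}.$$

*Proof.* Let $\mathcal X=\{s_j-s_1:j\in[N]\}$, and put

$$K=\lfloor\epsilon N/40\rfloor\ge2m,\qquad\kappa=4m^2/K\le200\tau^2,\qquad L=2\ln(4mN)\le4\ln N.$$

Lists below may repeat elements, and all ties are broken lexicographically.

If $\mathcal X$ does not span $\mathbb R^m$, use a basis that depends only on its span and contains a vector orthogonal to it. The bounding box then has size and gap zero. Steps 1–5 treat the spanning case, and Step 6 covers both cases.

*Step 1: A base matrix.* Choose a list of $2m$ elements $y\in\mathcal X$ that maximizes the determinant of $A_0=\sum yy^\top$. We use a known exchange argument (Madan et al. 2019, Bhaskara et al. 2023).

The numbers $y^\top A_0^{-1}y$ sum to $m$, so one of them is at most $1/2$. Replacing that $y$ by $x\in\mathcal X$ multiplies the determinant by at least $(1+x^\top A_0^{-1}x)/2$. By maximality,

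$$x^\top A_0^{-1}x\le1\qquad(x\in\mathcal X). \tag{9}$$

*Step 2: One matrix for each scale.* Let $\mu$ range over the integer powers of two, and define

$$\Phi_\mu(A)=\operatorname{tr}A(A+\mu I)^{-1},\quad\delta_\mu(A)=\mu\operatorname{tr}A(A+\mu I)^{-2},\quad g_\mu(A,x)=\mu\,x^\top(A+\mu I)^{-2}x.$$

Both $\Phi_\mu$ and $\Phi_\mu-\delta_\mu$ are increasing in the positive semidefinite order. Indeed, they are the sums of $\lambda/(\lambda+\mu)$ and of its square over the eigenvalues $\lambda$.

For $A\succeq A_0$ and $x\in\mathcal X$, (9) gives $b:=x^\top(A+\mu I)^{-1}x\le1$. The Sherman–Morrison formula gives

$$\Phi_\mu(A+xx^\top)-\Phi_\mu(A)=\frac{g_\mu(A,x)}{1+b}=(1+b)\,g_\mu(A+xx^\top,x). \tag{10}$$

Consequently, if $A=A_0+\sum yy^\top$ for a list of elements of $\mathcal X$, then

$$\sum_y\big[\Phi_\mu(A)-\Phi_\mu(A-yy^\top)\big]\le2\sum_yg_\mu(A,y)\le2\delta_\mu(A). \tag{11}$$

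Let $J$ be a list of at least $2m$ elements of $\mathcal X$. Among the matrices $A_0+\sum yy^\top$ that use exactly $2m$ positions of $J$, let $A_\mu^J$ maximize $\Phi_\mu$. Comparing eigenvalue by eigenvalue gives $\delta_\mu\le2(\Phi_{\mu/2}-\Phi_\mu)$. Hence

$$\sum_\mu\delta_\mu(A^J_\mu)\le2\sum_\mu\big[\Phi_{\mu/2}(A^J_{\mu/2})-\Phi_\mu(A^J_\mu)\big]=2m. \tag{12}$$

Define

$$\Psi(J)=\sum_\mu\big[\Phi_\mu(A_\mu^J)-\Phi_\mu(A_0)\big].$$

The terms are $O(\min\{\mu,1/\mu\})$, so the series converges. Choose a list $J$ of length $K$ that maximizes $\Psi$. Abbreviate $A_\mu=A_\mu^J$ and $\delta_\mu=\delta_\mu(A_\mu)$.

We claim that

$$g_\mu(A_\mu,x)\le\frac4m(\delta_\mu+\kappa)\qquad\text{for all }\mu\text{ and all }x\in\mathcal X. \tag{13}$$

Append $x$ to $J$, obtaining $J'$. If a position is deleted from $J'$, any maximizer that used it can substitute an unused position. By (11) and (12), the losses in $\Psi$ from the $K+1$ possible deletions sum to at most $4m$. Since $J$ is optimal, $\Psi(J')-\Psi(J)\le4m/K$. Appending $x$ decreases no term of $\Psi$, so at every scale

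$$\Phi_\mu(A_\mu^{J'})-\Phi_\mu(A_\mu)\le4m/K.$$

Now let $A'=A_\mu+xx^\top$ and $\Delta=\Phi_\mu(A')-\Phi_\mu(A_\mu)$. Monotonicity of $\Phi_\mu-\delta_\mu$ gives $\delta_\mu(A')\le\delta_\mu+\Delta$. By (11), one of the $2m+1$ added terms of $A'$ can be removed at a loss of at most $(\delta_\mu+\Delta)/m$. The resulting matrix is a candidate for $A_\mu^{J'}$, so

$$\Delta-\frac{\delta_\mu+\Delta}m\le\frac{4m}K=\frac\kappa m.$$

Since $m\ge2$, and $g_\mu(A_\mu,x)\le2\Delta$ by (10), the claim (13) follows.

*Step 3: The directions.* Let $V_\mu$ be the span of the eigenvectors of $A_\mu$ with eigenvalues above $\mu$. We have $\mu/(\lambda+\mu)^2\ge1/(4\mu)$ for $\lambda\le\mu$, and $z+2z(1-z)\ge1$ for $z=\lambda/(\lambda+\mu)\in[1/2,1]$. With (13), these inequalities give

$$\operatorname{dist}(x,V_\mu)^2\le\frac{16\mu}m(\delta_\mu+\kappa)\quad(x\in\mathcal X),\qquad\dim V_\mu\le\Phi_\mu(A_\mu)+2\delta_\mu. \tag{14}$$

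Fix a scale $\mu_0$ below the smallest eigenvalue of $A_0$, and set $W_\mu=\mathbb R^m$ for $\mu\le\mu_0$. For larger $\mu$, let $W_\mu$ be the orthogonal projection of $V_\mu$ onto $W_{\mu/2}$. Put

$$E_\mu=W_{\mu/2}\cap W_\mu^\perp,\qquad k_\mu=\dim W_\mu\le\dim V_\mu,\qquad n_\mu=\dim E_\mu=k_{\mu/2}-k_\mu.$$

Since $W_\mu=\{0\}$ for large $\mu$, the spaces $E_\mu$ form an orthogonal decomposition of $\mathbb R^m$. A vector of $W_{\mu/2}$ that is orthogonal to the projection of $V_\mu$ is orthogonal to $V_\mu$ itself. Thus $E_\mu\perp V_\mu$.

Choose a uniformly random orthonormal basis in each $E_\mu$, and let $\hat{\mathcal B}$ be the bounding box of $\mathcal S$ in the combined basis. Call the choice *good* if

$$(d^\top x)^2\le\min\{1,L/n_\mu\}\,\|\operatorname{Proj}_{E_\mu}x\|^2$$

for every $x\in\mathcal X$ and every basis vector $d$ of every $E_\mu$. By (8) and a union bound, the choice is good with probability at least $1/2$.

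For a good choice, (12) and (14) show that each half-side $r$ along $E_\mu$ satisfies

$$r^2\le\frac{16\mu}m\cdot\frac{b_\mu}{n_\mu},\qquad\text{where }b_\mu=\kappa n_\mu+L\delta_\mu\text{ and }\sum_\mu b_\mu\le m(\kappa+2L). \tag{15}$$

*Step 4: The size for a good choice.* By (15) and the arithmetic–geometric mean inequality,

$$\operatorname{size}(\hat{\mathcal B})^{2m}\le\Big(\frac{16(\kappa+2L)}m\Big)^m\prod_\mu\mu^{n_\mu}.$$

Take any box containing $\mathcal S$, with directions $d_i^*$ and half-sides $r_i^*$. Each $A_\mu$ is a sum of $4m$ matrices $yy^\top$ with $y\in\mathcal X$, so

$$\mu_0\le d_i^{*\top}A_\mu d_i^*\le R_i:=16m(r_i^*)^2.$$

Concavity of $\lambda/(\lambda+\mu)$ gives $\Phi_\mu(A_\mu)\le\sum_i\min\{1,R_i/\mu\}$. Using $k_\mu=\sum_{\mu'>\mu}n_{\mu'}$, together with (12) and (14), we obtain

$$\sum_\mu n_\mu\log_2\frac\mu{\mu_0}=\sum_{\mu\ge\mu_0}k_\mu\le\sum_i\Big(\log_2\frac{R_i}{\mu_0}+3\Big)+4m.$$

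Thus $\prod_\mu\mu^{n_\mu}\le2^{7m}\prod_iR_i$, and so $\operatorname{size}(\hat{\mathcal B})^2\le2^{15}(\kappa+2L)\operatorname{size}(\mathcal S)^2$.

*Step 5: The gap for a good choice.* Put $\bar b_\mu=\sum_{\mu'\le\mu}(\mu'/\mu)b_{\mu'}$, so that $\sum_\mu\bar b_\mu\le2m(\kappa+2L)$. For $0\le k<m$, take the scale with $k_\mu\le k<k_{\mu/2}$. Keeping the directions in $W_\mu$ and using (15) gives

$$\operatorname{gap}_k(\hat{\mathcal B})^2\le16\mu\bar b_\mu/m.$$

The matrix $A_{\mu/2}$ has at least $k_{\mu/2}$ eigenvalues above $\mu/2$. Its eigenvalues after the $k$ largest therefore sum to at least $(k_{\mu/2}-k)\mu/2$. This sum is also at most $16m\operatorname{gap}_k(\mathcal S)^2$, because $\mathcal X$ lies within distance $2\operatorname{gap}_k(\mathcal S)$ of a $k$-dimensional linear subspace. Hence

$$\operatorname{gap}_k(\hat{\mathcal B})^2\le\frac{512\,\bar b_\mu}{k_{\mu/2}-k}\operatorname{gap}_k(\mathcal S)^2.$$

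By the multinomial theorem, the product of these factors over $k$ is

$$512^m\prod_\mu\frac{\bar b_\mu^{\,n_\mu}}{n_\mu!}\le512^m\frac{(\sum_\mu\bar b_\mu)^m}{m!}\le\big(1024e(\kappa+2L)\big)^m.$$

This proves the bound on the gap.

*Step 6: Coverage.* We use the stable compression argument of Bousquet et al. (2020). Generate the random bases from a seed of $m$ independent standard Gaussian vectors, by projecting them onto the spaces $E_\mu$ and orthonormalizing. Fix this seed and $s_1$.

Mark the scenarios in the lists of Steps 1 and 2, and one scenario on each facet of the box. In the non-spanning case, mark a basis of the span in place of the lists. At most $K+4m\le3K$ scenarios are marked. Every subsample containing $s_1$ and the marked scenarios gives the same box when the construction is run with the same $K$. This is because all maximizers and extreme scenarios remain available.

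Split the indices $2,\dots,N$ in advance into $6K$ groups of nearly equal size. The box then equals one of at most $\binom{6K}{3K}\le64^K$ boxes built from $s_1$ and $3K$ groups. It contains the scenarios of the other $3K$ groups, which number at least $(N-1)/2-3K\ge N/3$. For each fixed choice of groups, those other scenarios are independent of the corresponding box. Therefore

$$\Pr\{P(\hat{\mathcal B})<1-\epsilon\}\le64^Ke^{-\epsilon N/3}\le e^{-\epsilon N/5}\le\beta^2/4.$$

Finally, try $\lceil\log_2(2/\beta)\rceil\le2/\beta$ independent seeds. Return the box of the first good choice, or the first box if none is good. With probability at least $1-\beta/2$ some choice is good. With probability at least $1-\beta/2$ all the boxes have coverage $1-\epsilon$. ∎

Combining Theorems 1 and 3 determines the trade-off.

**Corollary 1.** *Let $\gamma\in(0,1)$, $\epsilon\le1/10$, $\beta\le1/2$, and $m\ge104^{2/\gamma}$. If*

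$$80\big(m+\ln(1/\beta)\big)\le\epsilon N\le m^{2-\gamma}\qquad\text{and}\qquad\ln N\le m^\gamma,$$

*then, for both measures,*

$$c\,\gamma\,\frac m{\sqrt{\epsilon N}}\ \le\ \rho_\phi\ \le\ C\,\frac m{\sqrt{\epsilon N}}.$$

*Proof.* We have $\tau\ge m^{\gamma/2}\ge104$. Hence $\ln\tau/\ln m\ge\gamma/2$ and $\sqrt{\ln N}\le\tau$. Apply Theorems 1 and 3, noting that $\mathcal S\subseteq\operatorname{supp}P$ almost surely. ∎

In this range, a ratio $\rho$ costs on the order of $m^2/(\rho^2\epsilon)$ scenarios. Sets of arbitrary shape improve on boxes by at most a constant factor under either measure.

## 6. Conclusion

We determined the worst-case trade-off between the number of scenarios and two measures of conservativeness, in the range of Corollary 1. For fixed violation and confidence levels and linearly many scenarios, principal directions already attain the optimal order $\sqrt m$. Better directions can be learned from more data, but the number of scenarios must grow with the square of the improvement.

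Several questions remain open. First, when $\epsilon N=m^{2-o(1)}$, our bounds differ by logarithmic factors. Second, Theorem 1 uses exponentially elongated supports while Theorem 2 treats cubes, and the dependence on the aspect ratio between these extremes is not determined here. Third, the gap measure averages over all truncation levels, so our bounds do not settle the cost of a single level prescribed in advance. Finally, the rule in Theorem 3 uses exhaustive search and its constants are not optimized. A practical rule with the same guarantee would be valuable.
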